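# Exact Universality of Two-Species Particle Systems: Realization Theory and Limits of Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which return maps occur in first-order particle systems with two species and radial interaction kernels. Although such a system is specified by four functions of one variable, every orientation-preserving smooth embedding of an $m$-dimensional ball is *exactly* the return map of $m+512$ agents with smooth kernels of finite range. The conjugacy is affine and the realization is normally attracting. Hence the suspension of every diffeomorphism of a closed manifold occurs, and one fixed system runs a universal Turing machine in a bounded region. If arbitrarily small errors are allowed, no extra agents are needed: every two-species population of at least three agents is universal in the full dimension of its shape space. This holds for almost every law drawn from a Matérn prior. Finally, on an open set of laws for three agents in the plane, no estimator based on $M$ noisy trajectories can forecast beyond times of order $\log M$.

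## 1 Introduction

First-order particle models describe collective motion with very little information: each agent moves toward or away from each other agent, at a rate that depends only on their distance. With one species, the resulting system is a gradient flow. With two species, action and reaction need not balance, and persistent motions such as pursuit become possible [9].

Feng, Kulick and Tang [11] learn the four kernels of a two-species system with Gaussian processes, and then integrate the learned system to predict its behavior. They emphasize how much richer two species are than one. They also report that small kernel errors can change the long-time outcome of a predator–prey simulation. This raises two questions. Which dynamics does the model class contain? How far can a learned model predict them?

One might expect strong restrictions. A law consists of four functions of one variable, and smooth functions of several variables are in general not finite superpositions of smooth functions of one variable [22]. We show that, for return maps, there is no restriction.

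**Our contributions.**

- We realize every orientation-preserving smooth embedding of a ball exactly, with smooth kernels (Theorem 4.1). On the line, the number of agents is optimal up to an additive constant.
- We prove approximate realization with no loss of dimension, for all two-species populations of at least three agents and almost surely under stationary Gaussian priors (Theorem 4.3).
- We derive two limits on prediction: undecidability when the law is known (Corollary 5.1), and a logarithmic forecast horizon when it is learned (Theorem 5.2).

### Relevant Works

Learning theory for heterogeneous systems gives convergence rates for the kernels, which yield trajectory bounds on fixed time intervals [11, 16]. Nonreciprocal interactions are surveyed in [12], and chaos in a two-species flocking model is reported in [23].

Classical exact realization theorems have a function of several variables at their disposal. It is the growth law in Smale's competing species [19], the potential in Tao's potential wells [20], and the metric in the Euler flows of [8]. The same is true of the renormalization theorem of [6].

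In more rigid classes, the known results are typically approximate. Examples are recurrent networks [13] and Euclidean Beltrami fields [5], for which exact realization is posed as an open question in [5]. Our notion of approximate universality follows [5, 7, 21]. Almost sure chaos for Gaussian Beltrami fields is proved in [10]. We know of no earlier exact realization theorem for radial pair interactions, and of no approximate one in the full shape dimension.

The proofs borrow Bennett's device of computing a value and then erasing it [4], and the Lie algebra method of [2, 3]. Lemma 3.1 plays the role of Kolmogorov's superposition theorem [15], whose functions are only continuous.

**Notations and Preliminaries.** We write $B^m$ for the closed unit ball of $\mathbb R^m$, and $\mathrm{Emb}(B^m)$ for the orientation-preserving smooth embeddings $B^m\to\mathbb R^m$. Smooth means $C^\infty$. A *ridge function* is a function of one linear form. A sequence is *rapidly decreasing* if it is $O(j^{-k})$ for every $k$.

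**Organization of the paper.** Section 2 sets up the model and Section 3 describes the constructions. Section 4 states the realization theorems, Section 5 applies them to prediction, and Section 6 lists open problems. The longer proofs are in Appendices A–C. Appendix D states the results that we quote.

## 2 Model Setup and Problem Formulation

Consider $N=N_1+N_2$ agents in $\mathbb R^d$, of which $N_p$ have type $p$. Let $p_i$ be the type of agent $i$. As in [11], the dynamics are

$$
\dot x_i=\frac1N\sum_{j\ne i}\phi^{p_ip_j}(r_{ij})\,(x_j-x_i),\qquad r_{ij}=\|x_j-x_i\|. \tag{2.1}
$$

We call $\phi=(\phi^{11},\phi^{12},\phi^{21},\phi^{22})$ the *law*. We write the system as $\dot X=\mathcal F_\phi(X)$ and its flow as $\Phi_t$.

Multiplying the law by a positive constant rescales time. Replacing $\phi(r)$ by $\phi(\lambda r)$ conjugates the flow by a dilation. If $\phi^{12}$ is a positive multiple of $\phi^{21}$, then (2.1) is a gradient flow for a weighted metric.

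The *shape* of a configuration is its vector of pairwise distances. Put $d'=\min(d,N-1)$. Let $\mathcal S$ be the set of shapes of configurations whose points are distinct and have affine span of dimension $d'$. Through the Gram matrix of the vectors $x_j-x_1$, it is an open subset of the manifold of positive semidefinite matrices of rank $d'$. Its dimension is

$$
D=d'N-\tfrac12d'(d'+1).
$$

System (2.1) induces a local flow on $\mathcal S$.

**Definition 2.1.** A vector field on an $(n+1)$-manifold *realizes* $G:B^n\to\mathbb R^n$ if there is an embedding $h$ of a closed $n$-ball, containing $B^n\cup G(B^n)$ in its interior, with two properties:

- the image of $h$ is transverse to the field;
- for $y\in B^n$, the orbit of $h(y)$ first returns to this image at $h(G(y))$.

For $k\ge1$, a law is *$C^k$-universal* for $(d,N_1,N_2)$ if every element of $\mathrm{Emb}(B^{D-1})$ is a $C^k$-limit of maps realized on $\mathcal S$.

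By transversality, a field that is $C^k$-close on a compact neighborhood of the section and the orbit segments realizes a $C^k$-close map.

## 3 Methodology

### 3.1 Superposition in time

Fix $m\ge2$, and let $A$ be the symmetric matrix defined by

$$
(Ay)_1=y_2+\dots+y_m,\qquad (Ay)_i=y_1-iy_i\quad(2\le i\le m).
$$

We first realize the target map in the $2\pi$-periodic system

$$
\begin{aligned}
\dot y&=Ay+a(t)\,w\,e_1,\\
\dot z&=b(t)\,y_1-\kappa\psi(z)+\alpha(t),\\
\dot w&=g(z)-\kappa\psi(w)+\beta(t).
\end{aligned} \tag{3.1}
$$

The vector $y\in\mathbb R^m$ stores the state. The scalar $z$ reads linear functions of it, and $w$ accumulates a value that is then written back. The terms containing $\psi$ provide attraction.

The obstruction to smooth superposition concerns finitely many terms. An orbit, however, can pass through infinitely many pieces of a single smooth function in finite time. The next lemma uses this to evaluate any smooth function exactly.

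**Lemma 3.1.** *Let $F\in C^\infty(\mathbb R^m)$, let $K\subset\mathbb R^m$ be bounded, let $I\subset(0,2\pi)$ be an open interval, and let $z_0\in\mathbb R$. There exist $z_1>z_0$, a smooth function $g$ supported in $[z_0,z_1]$, and $b,\alpha\in C_c^\infty(I)$ with the following property. For every $x\in K$, the solution of*

$$
\dot z=\alpha(t)+b(t)\langle e^{tA}e_1,x\rangle
$$

*that starts at $z_0$ stays in $[z_0,z_1]$, ends at $z_1$, and satisfies*

$$
\int_I g(z(t))\,dt=F(x).
$$

### 3.2 From ridge functions to pair forces

After a clock is added, all nonlinear terms of (3.1) become sums of ridge functions of nine linear forms. We assign one agent to each subset of these forms, with displacement equal to their sum. Each agent can then read all nine forms from its neighbors in the cube $\{0,1\}^9$. The cube is bipartite, so two species suffice. Placing the agents at widely different mutual distances makes each pair use its own part of the kernels.

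### 3.3 Small populations

With few agents there is no room for auxiliary variables. We instead construct a periodic orbit along part of which one distance advances while the others rest. The moving distance acts as a clock and selects successive pieces of the other kernels. These pieces generate a dense set of diffeomorphisms.

## 4 Realization theory

### 4.1 Exact realization

**Theorem 4.1.** *Let $d\ge1$, $m\ge2$, $G\in\mathrm{Emb}(B^m)$ and $R,\varepsilon>0$. Take $N_1=m+255$ and $N_2=257$. There is a law with*

$$
\phi^{11}=\phi^{22}=0,\qquad \phi^{12},\phi^{21}\in C_c^\infty(0,R),
$$

*and an injective affine map $h:\mathbb R^m\to\mathbb R^{dN}$ with rational coefficients, such that the following hold.*

*(i) For every $y\in B^m$,*

$$
\Phi_1(h(y))=h(G(y)).
$$

*The velocity at $h(y)$ is not tangent to $h(\mathbb R^m)$, and $\Phi_t(h(y))\notin h(\mathbb R^m)$ for $0<t<1$.*

*(ii) Let $\mathcal T_y$ be spanned by the range of $Dh$, the velocity at $h(y)$, and the infinitesimal Euclidean motions of $h(y)$. If $y,\dots,G^{j-1}(y)\in B^m$, then $D\Phi_j$ induces a map*

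$$
\mathbb R^{dN}/\mathcal T_y\longrightarrow\mathbb R^{dN}/\mathcal T_{G^j(y)}
$$

*of norm at most $C\varepsilon^j$, where $C$ is independent of $y$ and $j$.*

The proof is in Appendix A. On the line, an $m$-dimensional section in shape space requires $N\ge m+2$. Thus $N=m+512$ is optimal there up to the additive constant, and it has the optimal order for every fixed $d$.

**Corollary 4.2.** *Let $f$ be a smooth diffeomorphism of a closed $n$-manifold $Z$. The suspension flow of $f$ is smoothly conjugate, with no change of time, to (2.1) on a compact invariant manifold of a smooth finite-range system with $2n+514$ agents. This manifold is normally attracting modulo Euclidean motions.*

*Proof.* Embed $Z$ in the interior of $B^{2n+2}$. By Lemma D.1, $f$ extends to an orientation-preserving diffeomorphism $G$ of $\mathbb R^{2n+2}$. Compose $G$ with a diffeomorphism that fixes $Z$ pointwise and strongly contracts its normal directions. Then apply Theorem 4.1. By (i), the map $(y,t)\mapsto\Phi_t(h(y))$ embeds the suspension. Attraction follows from (ii). ∎

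### 4.2 Universality in the full shape dimension

**Theorem 4.3.** *The following statements hold simultaneously for all $d\ge1$ and all $N_1,N_2\ge1$ with $N\ge3$.*

*(a) For each $R>0$ there is one smooth law, supported in $[0,R]$, that is $C^k$-universal for every $k\ge1$.*

*(b) Let $k\ge1$. Let the four kernels be restrictions to $[0,\infty)$ of independent, centered, nonzero stationary Gaussian processes with spectral densities and $C^k$ paths. Then the law is almost surely $C^k$-universal.*

The proof is in Appendix B. Part (b) covers Matérn priors of smoothness $\nu>k$. In particular it applies, with $k=1$, to the Matérn-$3/2$ covariance of [11] taken on the half-line.

No larger dimension is possible, since a section of $\mathcal S$ has dimension $D-1$. For $N=2$ the shape obeys a scalar equation and no section has a return.

Three agents in the plane have $D=3$. A target map on $B^2$ can contain any number of Plykin attractors, and these persist under $C^1$ perturbations. Hence almost every Matérn-$3/2$ law gives three planar agents infinitely many hyperbolic strange attractors in shape space.

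**Remark 4.4 (Predator–prey signs).** Add $c/N_1$ to $\phi^{11}$ and $\phi^{21}$, and subtract $c/N_2$ from $\phi^{12}$ and $\phi^{22}$. Every agent gains the same velocity, namely $c/N$ times the difference of the two centers of mass, so shapes evolve as before. For bounded kernels and large $c$, type-1 agents attract one another and flee type-2 agents, which chase them. The shape dynamics in Theorems 4.1 and 4.3(a) therefore also occur with predator–prey signs at all distances.

## 5 Applications to Prediction

### 5.1 Prediction with a known law

An unbounded computation in a bounded region uses arbitrarily fine digits of the state. This is where exactness is needed.

**Corollary 5.1.** *For every $d\ge1$ there is a smooth finite-range law for $514$ agents whose time-one map runs a universal Turing machine on a compact invariant set, one step per unit time. In particular, there are an open set $V$ and a computable sequence of rational initial configurations $X_k$, with uniformly bounded forward trajectories, for which the statement*

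$$
\Phi_j(X_k)\in V\quad\text{for some }j\in\mathbb N
$$

*is undecidable as a function of $k$.*

*Proof.* Apply Theorem 4.1 with $m=2$ to the map in Lemma D.3. Put $X_k=h(y_k)$, and let $V$ be the preimage of $U$ under a rational affine left inverse of $h$. ∎

### 5.2 Prediction with a learned law

We observe $M$ independent initial conditions drawn from a fixed compactly supported distribution. At times $0=t_1<\dots<t_L$ we observe the velocities with independent Gaussian noise of fixed positive variance. At $t_2,\dots,t_L$ we also observe the positions with such noise. For $L=1$ this is the model of [11]. For $L>1$ it differs only in the noise on later positions.

Let $\mathcal K$ be the Banach space of $C^1$ laws on $[0,\infty)$ that vanish on $[R,\infty)$. For $\theta\ge0$ put $\phi_\theta(r)=\phi(e^\theta r)$, and let $\mathbb P_\theta$ be the corresponding distribution of the data.

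**Theorem 5.2.** *Let $N_1,N_2\ge1$ and $D\ge3$. There are nonempty open sets $\mathcal U\subset\mathcal K$ and $O\subset\mathbb R^{dN}$ with the following property. For each $\phi\in\mathcal U$ and $X_*\in O$ there are $c,C>0$ such that, for all large $M$ and every forecast $\widehat X(\cdot)$,*

$$
\sup_{0\le\theta\le c/\sqrt M}\ \mathbb P_\theta\Big(\sup_{t\le C\log M}\|\widehat X(t)-X^\theta(t)\|\ge c\Big)\ge\frac14 .
$$

*Here $X^\theta$ is the trajectory of $\phi_\theta$ that starts at $X_*$.*

The proof is in Appendix C. The forecaster may know $X_*$ and the entire law apart from one length scale.

Conversely, an estimated law in $\mathcal K$ with uniform error $M^{-\gamma}$ has trajectory error at most $CM^{-\gamma}e^{Ct}$, by Grönwall's inequality. Any estimator with a polynomial uniform rate therefore attains the optimal order $\log M$ of the horizon.

## 6 Conclusion and Future Work

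Radial interactions between two species reproduce every smooth return map exactly. With as few agents as dimension allows, they reproduce a dense set of return maps.

Several questions remain. We have not optimized the constant $512$, and we do not know whether three planar agents suffice for exact realization. Our attraction statements are local, so they do not say how likely these regimes are from a broad initial distribution. Finally, Theorem 4.3(b) uses arbitrarily large distances. It would be interesting to know whether universality has positive probability for a prior on a fixed bounded range.

# Appendix

## A Construction of the exact realization

### A.1 Proof of Lemma 3.1

**Moments.** Suppose an eigenvector of $A$ has first coordinate zero. The last $m-1$ equations allow only one nonzero coordinate, and the first equation then forces it to vanish. So no eigenvector is orthogonal to $e_1$. Since $A$ is symmetric, $e_1,Ae_1,\dots,A^{m-1}e_1$ is a basis.

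Consequently, for $\xi\in\mathbb R^m$, either choice of sign, and any interval $J\subset(0,2\pi)$ of length $\delta$, there is $b\in C_c^\infty(J)$ with

$$
\int b(t)e^{\pm tA}e_1\,dt=\xi,\qquad \|b\|_{C^k}\le C_k\|\xi\|\,\delta^{-m-k}. \tag{A.1}
$$

To see this, let $\varphi\ge0$ be a fixed bump rescaled to $J$, with integral one, and take $b=\sum_{i<m}s_i(\mp1)^i\varphi^{(i)}$. Integration by parts turns the integral into

$$
\Big(\int\varphi(t)e^{\pm tA}dt\Big)\sum_{i<m}s_iA^ie_1 .
$$

The first factor is uniformly positive definite, so we can solve for coefficients $s_i=O(\|\xi\|)$.

**Scales.** Extend $F|_K$ to a smooth periodic function. Ordering its Fourier modes by size gives

$$
F(x)=\sum_{j\ge1}c_j\sin(\xi_j\cdot x+\vartheta_j)\qquad(x\in K),
$$

where $\|\xi_j\|\le Cj$, $|\vartheta_j|\le\pi$, and $(c_j)$ is rapidly decreasing.

Choose positive $k_j\to\infty$ with $|c_j|\le j^{-k_j}$ for large $j$, and put $\epsilon_j=j^{-\sqrt{k_j}}$. Then

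$$
(\epsilon_j)\ \text{ and }\ (c_j\epsilon_j^{-k})\ \text{ are rapidly decreasing, for every }k. \tag{A.2}
$$

**Profiles.** Fix three smooth functions.

- An even function $\mu$ supported in $[-1,1]$, with $|\mu|<1$, $\int\mu=0$ and $\mu_0:=\int\mu(s)\cos s\,ds\ne0$.
- An even cutoff $\chi$, equal to $1$ on $[-1,1]$ and supported in $(-3,3)$.
- A nondecreasing $\rho:[0,1]\to[-6,6]$. It equals $-6$ near $0$, $-5$ on $[0.1,0.2]$, $5$ on $[0.8,0.9]$, and $6$ near $1$. It has constant slope $\rho_0$ where $|\rho|\le4$.

Let $\Theta$ be the inverse of $s\mapsto s+\int_{-1}^s\mu$. It is the identity outside $[-1,1]$.

**One time slot for each mode.** Choose consecutive intervals $I_j=[t_j,t_j+\delta_j]$, with $\delta_j=\delta/j^2$, inside a compact subinterval of $I$.

In $t_j+\delta_j[0.1,0.2]$, use (A.1) with the plus sign to choose $b_j$ with moment $\xi_j$. Choose there also a rescaled bump $\alpha_j$ with integral $\vartheta_j$. In $t_j+\delta_j[0.8,0.9]$, define them in the same way with $-\xi_j$ and $-\vartheta_j$. Set both to zero elsewhere, and put

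$$
L_j(t,x)=\int_{t_j}^t\big(\alpha_j(s)+b_j(s)\langle e^{sA}e_1,x\rangle\big)\,ds .
$$

This function vanishes before the first subinterval and after the second. Between them it equals $\xi_j\cdot x+\vartheta_j$. The numbers $R_j=1+\sup_{I_j\times K}|L_j|$ grow at most polynomially in $j$.

Starting at $z_0$, lay out consecutive windows of lengths $12R_j\epsilon_j$, with centers $\zeta_j$. They accumulate at a finite point $z_1$. On $I_j$ prescribe

$$
z(t)=\zeta_j+\epsilon_j\big(\theta_j(t)+L_j(t,x)\big),\qquad
\theta_j(t)=\Theta\Big(R_j\,\rho\Big(\frac{t-t_j}{\delta_j}\Big)\Big).
$$

This solves the required equation with $b=\epsilon_jb_j$ and $\alpha=\epsilon_j(\dot\theta_j+\alpha_j)$. It runs from the left end of the $j$th window to its right end. It stays in the window because $|\theta_j|\le5R_j$ whenever $L_j\ne0$.

On this window define

$$
g(\zeta_j+\epsilon_js)=\frac{c_jR_j\rho_0}{\mu_0\delta_j}\,\chi(s/R_j)\sin s .
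$$

The functions $b,\alpha$ vanish near the ends of each slot, and $g$ vanishes near the ends of each window. By (A.1) and (A.2), these functions and all their derivatives tend uniformly to zero as $j\to\infty$. Their extensions by zero are therefore smooth.

**The integral.** If $t\in I_j$ and $g(z(t))\ne0$, then $|\theta_j(t)|<4R_j$. In this range, $L_j$ equals $L:=\xi_j\cdot x+\vartheta_j$, and

$$
dt=\frac{\delta_j}{R_j\rho_0}(1+\mu(\theta))\,d\theta .
$$

Hence

$$
\int_{I_j}g(z(t))\,dt
=\frac{c_j}{\mu_0}\int_{\mathbb R}\chi\Big(\frac{\theta+L}{R_j}\Big)\sin(\theta+L)\,(1+\mu(\theta))\,d\theta .
$$

The contribution of the term $1$ vanishes by oddness. On the support of $\mu$ the cutoff equals $1$. Since $\mu$ is even, the remaining contribution is $c_j\sin L$. Summing over $j$ gives $F(x)$. ∎

### A.2 The periodically driven system

**Proposition A.1.** *Let $G\in\mathrm{Emb}(B^m)$. There are an integer $H$ and a constant $C_0$ such that, for every $\kappa>0$, the smooth functions in (3.1) can be chosen so that the period map sends*

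$$
(y,-H,-H)\longmapsto(G(y),-H,-H)\qquad(y\in B^m).
$$

*At these points, the $(z,w)$ block of its derivative has norm at most $C_0e^{-\kappa}$.*

*Proof.* Put $x=e^{-tA}y$. Then

$$
\dot x=a(t)\,w\,e^{-tA}e_1,\qquad y_1=\langle e^{tA}e_1,x\rangle .
$$

We must transform $x$ by the map $e^{-2\pi A}G$.

By Lemma D.1, this map is on $B^m$ a finite composition of compactly supported diffeomorphisms $T$ with $\|DT-\mathrm{Id}\|_\infty<1/2$. For such a $T$, each map

$$
T^{(i)}(x)=(T_1(x),\dots,T_i(x),x_{i+1},\dots,x_m)
$$

is a diffeomorphism, and $T^{(i)}\circ(T^{(i-1)})^{-1}$ changes only coordinate $i$. It therefore suffices to execute finitely many diffeomorphisms of the form $S(x)=x+F(x)e_i$.

We do this during $1<t<4$, starting from $z=w=0$. On this interval we set $\beta=0$ and omit $\psi$ for the moment. Each $S$ takes three consecutive time intervals.

1. With $a=0$, apply Lemma 3.1 to obtain $w=F(x)$.
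2. With $b=\alpha=0$, use (A.1) to choose $a$ with $\int a(t)e^{-tA}e_1\,dt=e_i$. Here $g(z)=0$, so $w$ is constant and $x$ becomes $S(x)$.
3. With $a=0$, apply Lemma 3.1 to $-F\circ S^{-1}$. This returns $w$ to zero.

Successive applications of the lemma use adjacent intervals of $z$-values, so they define one smooth function $g$. At $t=4$, the values of $z$ and $w$ do not depend on the initial point.

Choose an integer $H>1+\sup|w|$, the supremum being over all these trajectories. Choose a smooth nondecreasing $\psi$ that vanishes on $[1-H,\infty)$ and has $\psi'(-H)=1$. Including $\psi$ does not affect the motion during $[1,4]$.

For the remaining times set $a=b=0$, and prescribe a smooth path for $(z,w)$:

- during $[0,1]$ it moves from $(-H,-H)$ to $(0,0)$;
- during $[4,5]$ it returns to $(-H,-H)$;
- during $[5,2\pi]$ it stays there.

Take the path constant near the junction times, and define $\alpha,\beta$ by solving the last two equations of (3.1) for them. All coefficients are then smooth and periodic, and the period map is as claimed.

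The trajectories and the functions $a,b,g,\psi$ do not depend on $\kappa$. In the variational equation, $\kappa$ enters only through the nonpositive diagonal matrix $-\kappa\,\mathrm{diag}(0,\psi'(z),\psi'(w))$. The growth of variations up to time $5$ is therefore bounded independently of $\kappa$. During $[5,2\pi]$, the variations of $z$ and $w$ decay at rate exactly $\kappa$. ∎

### A.3 An autonomous system with nine ridge directions

Introduce a clock $\omega\in\mathbb R^2$ satisfying

$$
\dot\omega=(-\omega_2,\omega_1)+\kappa(1-\|\omega\|^2)\omega .
$$

Put $\varpi=\pi\sqrt2$, and define

$$
\ell_1=\omega_1,\qquad \ell_2=\omega_1+\omega_2\tan\varpi,\qquad \ell_3=\omega_2,\qquad \ell_4=\omega_1+\omega_2 .
$$

The cubes of these pairwise nonproportional forms span the binary cubics. So the clock field is a sum of ridge functions of $\ell_1,\dots,\ell_4$.

Every smooth $2\pi$-periodic function $f$ can be written as

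$$
f(t)=\widetilde f(\cos t,\sin t),\qquad \widetilde f=f_1(\ell_1)+f_2(\ell_2),
$$

with $f_1,f_2$ smooth. Indeed, $|\sin j\varpi|\ge c/j$, so the Fourier series of $f$ can be rewritten in terms of $\cos jt$ and $\cos j(t-\varpi)$ with rapidly decreasing coefficients. These are Chebyshev polynomials in $\cos t$ and $\cos(t-\varpi)$. Their derivatives of each fixed order on $[-1,1]$ grow polynomially in $j$. The two sums are thus smooth on $[-1,1]$, and they extend smoothly to $\mathbb R$.

Add two variables $\mathsf a,\mathsf b$ satisfying

$$
\dot{\mathsf a}=-\kappa\mathsf a+\widetilde{(a'+\kappa a)}(\omega),\qquad
\dot{\mathsf b}=-\kappa\mathsf b+\widetilde{(b'+\kappa b)}(\omega).
$$

The subsystem $(\omega,\mathsf a,\mathsf b)$, which we call the *driver*, has the periodic orbit $(\cos t,\sin t,a(t),b(t))$. Its nontrivial Floquet multipliers are $e^{-4\pi\kappa}$, $e^{-2\pi\kappa}$ and $e^{-2\pi\kappa}$.

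In (3.1), replace $\alpha,\beta$ by $\widetilde\alpha(\omega),\widetilde\beta(\omega)$. Replace $a(t)w$ and $b(t)y_1$ by

$$
\tfrac12\big[(\mathsf a+w)^2-w^2-\widetilde{a^2}(\omega)\big],\qquad
\tfrac12\big[(\mathsf b+y_1)^2-y_1^2-\widetilde{b^2}(\omega)\big].
$$

Over the periodic orbit of the driver, the resulting system is exactly (3.1).

Let $\xi=(\omega_1,\omega_2,\mathsf a,\mathsf b,y_1,z,w)\in\mathbb R^7$. Let $\ell_5,\dots,\ell_9$ be the forms $y_1$, $z$, $w$, $\mathsf a+w$ and $\mathsf b+y_1$. The nine forms span $(\mathbb R^7)^*$, and the system reads

$$
\dot\xi=\sum_{k=1}^9f_k(\ell_k\xi)+\Big(\sum_{i=2}^my_i\Big)e,\qquad
\dot y_i=y_1-iy_i\quad(2\le i\le m). \tag{A.3}
$$

Here the $f_k:\mathbb R\to\mathbb R^7$ are smooth, and $e$ is the coordinate vector of $y_1$.

### A.4 A bipartite network

We embed (A.3) in a system of scalar displacements of the form

$$
\dot u_i=\sum_{j:\,p_j\ne p_i}g_{ij}(u_j-u_i). \tag{A.4}
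$$

Any translation-invariant linear expression in $u_i$ and the displacements of the other species is an allowed term in (A.4).

Let $\tau$ be a translation variable. For $S\subset\{1,\dots,9\}$, put $\ell_S=\sum_{k\in S}\ell_k$. The agents are as follows.

| Agents | Type | Intended displacement |
|---|---|---|
| the $256$ sets $S$ of even size | 1 | $u_S=\tau+\ell_S\xi$ |
| the $256$ sets $S$ of odd size | 2 | $u_S=\tau+\ell_S\xi$ |
| memory agents $i=2,\dots,m$ | 1 | $u_i=\tau+y_i$ |
| one relay | 2 | $u_*=\frac1{m-1}\sum_{i=2}^mu_i$ |

Let $\mathcal L\subset\mathbb R^N$ be the subspace given by these formulas.

Let $u^{(p)}$ collect the $u_S$ of type $p$, and let $E_p$ be the linear map $(\tau,\xi)\mapsto u^{(p)}$. Differences within either parity class include all the forms $\ell_j\pm\ell_k$ with $j\ne k$. Hence $E_p$ is injective. Choose a left inverse $E_p^{-}$ and write $(\tau^{(p)},\xi^{(p)})=E_p^{-}u^{(p)}$. A common translation of all agents shifts $\tau^{(p)}$ by the same amount and fixes $\xi^{(p)}$.

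Define

$$
\begin{aligned}
\dot u_S&=\sum_{k=1}^9\ell_S\,f_k\big(u_{S\cup\{k\}}-u_{S\setminus\{k\}}\big)+\ell_S(e)\,\Sigma_S,\\
\dot u_i&=y_1^{(2)}-i\,(u_i-\tau^{(2)}),\\
\dot u_*&=\frac1{m-1}\sum_{i=2}^m\big[y_1^{(1)}-i\,(u_i-\tau^{(1)})\big].
\end{aligned}
$$

Here $\Sigma_S=(m-1)(u_*-\tau^{(2)})$ for type 1, and $\Sigma_S=\sum_{i=2}^m(u_i-\tau^{(1)})$ for type 2.

One of the sets $S\cup\{k\}$ and $S\setminus\{k\}$ is $S$, and the other has the opposite parity. So this system has the form (A.4). It leaves $\mathcal L$ invariant, and on $\mathcal L$ it reduces to (A.3) with $\dot\tau=0$.

To make $\mathcal L$ attracting, add the allowed term $-\lambda\Delta u$, where

$$
\begin{aligned}
(\Delta u)^{(1)}&=u^{(1)}-E_1E_2^{-}u^{(2)}, & (\Delta u)^{(2)}&=u^{(2)}-E_2E_1^{-}u^{(1)},\\
(\Delta u)_*&=u_*-\tfrac1{m-1}\textstyle\sum_{i=2}^m u_i, & (\Delta u)_i&=0 .
\end{aligned} \tag{A.5}
$$

On the cube, $\Delta$ acts by $0$ on vectors $(E_1v,E_2v)$, by $2$ on vectors $(E_1v,-E_2v)$, and by $1$ on $\ker E_1^{-}\times\ker E_2^{-}$. On the remaining agents it is a projection. Thus $\Delta$ is diagonalizable, with kernel $\mathcal L$ and other eigenvalues $1$ and $2$.

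The trajectories of Proposition A.1 lie in a compact subset of $\mathcal L$ that does not depend on $\lambda$. Along them, variations modulo $\mathcal L$ decay at rate at least $\lambda-C$ in a suitable fixed norm, with $C$ independent of $\lambda$.

### A.5 Proof of Theorem 4.1

**The kernels.** Number the agents $1,\dots,N$. Place them on the first coordinate axis at $x_i=\Lambda2^i+u_i$, where $\Lambda$ is a large integer.

Define a matrix $\Delta^0$ on all agents by the first line of (A.5), replacing $E_p$ by the injective map

$$
(s,s')\mapsto(s+s'2^i)_{i:\,p_i=p}.
$$

It is diagonalizable, with kernel $\mathrm{span}\{\mathbf 1,(2^i)_i\}$ and other eigenvalues $1$ and $2$. Its off-diagonal entries join only different species.

The numbers $|2^j-2^i|$ are distinct for distinct unordered pairs, and the displacements along our trajectories are bounded independently of $\Lambda$. For large $\Lambda$, the distances of different pairs therefore lie in disjoint windows. On the window of a pair with $p_i\ne p_j$, define the kernel by

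$$
\frac1N\phi^{p_ip_j}(|s|)\,s
=g_{ij}\big(s-\Lambda(2^j-2^i)\big)-\lambda\Lambda\Delta^0_{ij}(2^j-2^i), \tag{A.6}
$$

where $s$ has the sign of $j-i$. Extend the two cross kernels smoothly, with compact support in $(0,\infty)$. The last terms in (A.6) sum to zero over $j$. Hence (2.1) agrees with (A.4) on the axis, in a neighborhood of our trajectories.

**Part (i).** Let $h(y)$ be the configuration with

$$
\tau=0,\qquad \omega=(1,0),\qquad \mathsf a=\mathsf b=0,\qquad z=w=-H .
$$

The map $h$ is affine and injective, with rational coefficients. Proposition A.1 gives $\Phi_{2\pi}\circ h=h\circ G$. The other assertions in (i) hold because $\omega(t)=(\cos t,\sin t)$.

**Part (ii).** Variations along the axis decouple from those perpendicular to it. Modulo $\mathcal T_y$, the period map along the axis is block triangular, with three diagonal blocks:

- the $(z,w)$ block of Proposition A.1;
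- the normal Floquet matrix of the driver;
- the map induced modulo $\mathcal L$.

Choose $\kappa$ large, and then $\lambda$ large. In suitable fixed norms, each block then has norm less than $\varepsilon/2$.

In each perpendicular direction, a variation $v\in\mathbb R^N$ satisfies

$$
\dot v_i=\frac1N\sum_{j\ne i}\phi^{p_ip_j}(r_{ij})(v_j-v_i).
$$

The Euclidean motions give the solutions $\mathbf 1$ and $(x_i(t))_i$. As $\Lambda\to\infty$, this equation converges uniformly to $\dot v=-\lambda\Delta^0v$, and the span of these two solutions converges to $\ker\Delta^0$. For large $\lambda$ and then large $\Lambda$, the induced period map also has norm less than $\varepsilon/2$.

The off-diagonal blocks are bounded uniformly in $y\in B^m$. A product of $j$ such triangular maps therefore has norm at most $C\varepsilon^j$.

Finally, rescale time to make the period $1$, and dilate by a rational factor to place the supports in $(0,R)$. ∎

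## B Realization in the full shape dimension

Notation in this appendix is independent of Appendix A.

### B.1 Linearized geometry

Label the agents so that agent 1 has one type and agents 2 and 3 have the other.

If $d\ge2$, choose $\bar x_2=0,\bar x_3,\dots,\bar x_N$ in $\mathbb R^{d-1}\times\{0\}$, with distinct positive mutual distances and affine span of maximal dimension. Put $\bar x_1=(0,\dots,0,H)$. If $d=1$, choose $\bar x_2,\dots,\bar x_N$ with distinct positive mutual distances, and put $\bar x_1=H$. For large $H$, all distances $\bar r_f$ are distinct and all angles at $\bar x_1$ have positive cosine.

Let $P\in\mathcal S$ be this shape, and let $S=T_P\mathcal S$. For each pair $f$, put $\ell_f=dr_f\in S^*$. These forms span $S^*$. Let $m_{ij}\in S$ be the shape velocity when agent $i$ alone moves toward agent $j$ at unit speed. Thus

$$
\ell_{il}(m_{ij})=-\cos\angle jil,\qquad \ell_f(m_{ij})=0\quad\text{if }i\notin f .
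$$

Put $a_{ij}=-m_{ij}-m_{ji}$. The matrix $\Gamma_{ef}=\ell_e(a_f)$ is the Gram matrix of the gradients $\nabla r_f\in\mathbb R^{dN}$, and $\Gamma_{ff}=2$.

Call a field on $S$ *admissible* if it has the form

$$
X(u)=\sum_{i\ne j}g_{ij}(\ell_{ij}u)\,m_{ij},
$$

where the $g_{ij}$ are smooth and $g_{ij}=g_{ji}$ whenever $p_i=p_j$.

With $c=\cos\angle213$, define

$$
v=-m_{21},\qquad \sigma=(m_{21}-m_{12})/c,\qquad \sigma'=(m_{31}-m_{13})/c .
$$

The pair $(\ell_{12},\ell_{13})$ takes the values $(1,0)$, $(0,1)$ and $(1,0)$ on these vectors.

Let $Y=\ker\ell_{12}$, identified with $\mathbb R^{D-1}$, and let $B$ be its unit ball. Let $\pi:S\to Y$ be the projection along $v$, and put $b_f=\pi a_f$.

Set $\mathcal D_1=\{1j:j\ge3\}$. Let $\mathcal D_2$ consist of all pairs not containing agent 1 if $d\ge2$, and let it be empty if $d=1$. Put $\mathcal D=\mathcal D_1\cup\mathcal D_2$. The choice of configuration gives three facts.

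- **(G1)** The forms $\ell_f$ with $f\in\mathcal D$ vanish on $v$ and span $Y^*$.
- **(G2)** We have $\ell_f(\sigma)\ne0$ on $\mathcal D_1$ and $\ell_f(\sigma)=0$ on $\mathcal D_2$. Also $\ell_f(\sigma')\ne0$ on $\mathcal D_1\setminus\{13\}$.
- **(G3)** We have $\Gamma_{ef}\ne0$ for all $e,f\in\mathcal D_1$. For each $e\in\mathcal D_2$, there is $f\in\mathcal D_1$ with $\Gamma_{ef}\ne0$.

For the last assertion, write $e=jl$ with $\|\bar x_j\|>\|\bar x_l\|$, and take $f=1j$. Then $\Gamma_{ef}$ is a positive multiple of $\|\bar x_j\|^2-\bar x_j\cdot\bar x_l>0$.

By (G1), $\ell_e(b_f)=\Gamma_{ef}$ on $\mathcal D\times\mathcal D$, and this matrix has rank $D-1$. Hence the vectors $b_f$ with $f\in\mathcal D$ span $Y$.

### B.2 A control system

Let $\mathcal R_i$ be the span of the fields $g(\ell_fy)\,b_f$ on $Y$, where $f\in\mathcal D_i$ and $g\in C_c^\infty(\mathbb R)$.

**Lemma B.1.** *Every element of $\mathrm{Emb}(B)$ is a $C^\infty$-limit of finite compositions of flows of fields in $\mathcal R_1\cup\mathcal R_2$.*

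*Proof.* Let $\mathfrak g$ be the set of smooth fields whose local flows are such limits on compact sets. By Lemma D.2 it is a closed Lie algebra. Cutting off the profiles shows that it contains $\ell_f^j\,b_f$ for every $f\in\mathcal D$ and $j\ge0$.

Write $E_{fe}y=\ell_e(y)b_f$, and let $E=E_{ff}$. For any linear field $Q\in\mathfrak g$,

$$
[E,Q]=EQ-QE,\qquad [E,[E,Q]]=2(EQ+QE)-2EQE .
$$

Since $EQE$ is a multiple of $E$, it follows that $EQ\in\mathfrak g$. Now $E_{ff}E_{f'e}=\Gamma_{ff'}E_{fe}$, and the graph of nonzero entries of $\Gamma$ on $\mathcal D$ is connected by (G3). Thus every $E_{fe}$, and hence every linear field, belongs to $\mathfrak g$.

Consequently $\mathfrak g$ is invariant under conjugation by $GL^+(Y)$. Conjugating $\ell_f^jb_f$ gives every field $\ell^jb$ with $\ell(b)=2$; in dimension one these are scalar multiples of one another. Such fields span all homogeneous polynomial fields of degree $j$. By closure, $\mathfrak g$ contains every smooth field.

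Finally, apply Lemma D.1 and approximate the time-dependent field by one that is piecewise constant in time. ∎

**Lemma B.2.** *For every $\Lambda>0$, each element of $\mathrm{Emb}(B)$ is a $C^\infty$-limit of time-one maps $\Psi$ of systems*

$$
\dot y=\omega(t)\sigma+\sum_{f\in\mathcal D}g_f(\ell_fy)\,b_f, \tag{B.1}
$$

*where $\omega\in C_c^\infty(0,1)$, $\int\omega=0$, and $g_f\in C_c^\infty(\mathbb R\setminus[-\Lambda,\Lambda])$.*

*Proof.* Suppose that $V_1,\dots,V_J\in\mathcal R_i$ and that $\ell_f(\tau)\ne0$ for all $f\in\mathcal D_i$. For large $L$, the field

$$
Z=\sum_{j=1}^JV_j(\,\cdot-jL\tau)\in\mathcal R_i \tag{B.2}
$$

has profiles vanishing near $[-\Lambda,\Lambda]$. It also satisfies $Z(\cdot+jL\tau)=V_j$ on any prescribed compact set. On that set, each flow of $V_j$ is a flow of $Z$ conjugated by a translation.

Start from a composition provided by Lemma B.1. By (G3), there is $\tau\in\mathrm{span}\{b_f:f\in\mathcal D_1\}$ with $\ell_e(\tau)\ne0$ for all $e\in\mathcal D_2$. Formula (B.2) replaces the factors from $\mathcal R_2$ by the time-one map of a single field $Z_2$ and translations along $\tau$. On compact sets, these translations are flows of fields in $\mathcal R_1$.

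On $B$, our map is therefore a composition of maps $\exp(t_jZ_2+V_j)$ with $t_j\ge0$ and $V_j\in\mathcal R_1$. After an arbitrarily small change, all $t_j$ are positive.

Apply (B.2) to the fields $V_j/t_j$ with $\tau=\sigma$, obtaining $Z_1$. By (G2), $Z_2$ is invariant under translations along $\sigma$. Our map is now a composition of forward flows of $Z=Z_1+Z_2$ and translations along $\sigma$ whose sum is zero.

Translation by $s\sigma$ is the limit of $\exp(\delta Z+s\sigma)$ as $\delta\downarrow0$. After rescaling time, we obtain (B.1) with a piecewise constant $\omega$ of mean zero. Approximating $\omega$ in $L^1$ by smooth compactly supported functions of mean zero completes the proof. ∎

### B.3 A periodic orbit

Choose a smooth odd function $Q$ that is positive on $(0,\infty)$, equals $1$ near $1$, and has $Q(2)=2$. Put $W(b)=\int_0^bQ$.

Choose a smooth function $U$ with the following properties:

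- $U=0$ on $[-4,-2]$, and $U=W(2)-W(1)$ on $[-1,2]$;
- $U$ is nonincreasing to the left of $-4$ and nondecreasing to the right of $-2$;
- $U$ tends to infinity at both ends, and $W(2)$ is a regular value.

Let $q\in C_c^\infty(-4,-2)$ satisfy $0\le q<2$. Writing $a=\ell_{12}u$ and $b=\ell_{13}u$, consider the admissible field

$$
X_0=(1-q(a))\,v-U'(a)\,\sigma+(Q(b)-1)\,\sigma' .
$$

It induces the planar system

$$
\dot a=Q(b)-q(a),\qquad \dot b=-U'(a).
$$

Since $qU'=0$, the simple closed curve $U(a)+W(b)=W(2)$ is invariant. It contains no equilibrium, because $b=\pm2$ wherever $q\ne0$. It is therefore a periodic orbit.

Over one period, $\oint U'\,dt=0$ and $\oint(Q-q)\,dt=0$. The displacement in $S$ is thus $\big(\oint(1-q)\,dt\big)(v-\sigma')$. Moreover,

$$
\oint(1-q)\,dt=T_0+\int_{-4}^{-2}\frac{4(1-q)}{4-q^2}\,da,
$$

where $T_0>0$ does not depend on $q$.

Take $q=sq_0$, where $0\le q_0\le1$ is a bump equal to $1$ on an interval. The last expression is positive at $s=0$ and tends to $-\infty$ as $s\uparrow2$. Choose $s$ so that it vanishes.

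We obtain a periodic orbit $\gamma$ of $X_0$ in $S$, with minimal period $T$. Start it at $(a,b)=(0,1)$. It meets the strip $0\le a\le1$ in two arcs.

- On the *upper arc*, $b=1$ and $\gamma(t)=\gamma(0)+tv$ for $0\le t\le1$. Near this arc, $X_0=v$.
- On the *lower arc*, $b=-1$ and $\dot a=-1$. Near this arc, $X_0=v-2\sigma'$.

### B.4 The return map

**Proposition B.3.** *Every $G\in\mathrm{Emb}(B)$ is a $C^k$-limit of maps realized by admissible fields.*

*Proof.* Let $\Xi(t)$ be the fundamental matrix along $\gamma$. Then $\Xi(t)=\mathrm{Id}$ on $[0,1]$, and $\Xi(T)v=v$. Hence $A=\pi\Xi(T)|_Y$ has positive determinant.

Choose $\Lambda$ so large that

$$
|\ell_f(\Xi(t)y)|<\Lambda
\quad\text{for } f\in\mathcal D,\ \ 0\le t\le T,\ \ \|y\|\le1+\|A^{-1}G\|_\infty . \tag{B.3}
$$

By Lemma B.2, choose (B.1) with $\Psi$ as close to $A^{-1}G$ as desired. Put $c_f=\ell_f(\gamma(0))$, and define the admissible field

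$$
X_\eta(u)=X_0(u)+\eta\,\omega(\ell_{12}u)\,\sigma
+\eta\sum_{f\in\mathcal D}g_f\Big(\frac{\ell_fu-c_f}{\eta}\Big)a_f .
$$

Use the section $h(y)=\gamma(0)+\eta y$, for $y$ in a large fixed ball of $Y$.

Write the orbit of $h(y)$ as $\gamma(t)+\eta\zeta_\eta(t)$. Let $J_f=\{t:\ell_f(\gamma(t))=c_f\}$. As $\eta\to0$, the equation for $\zeta_\eta$ converges to

$$
\dot\zeta=DX_0(\gamma)\zeta+\omega(\ell_{12}\gamma)\,\sigma
+\sum_{f\in\mathcal D}\mathbf 1_{J_f}(t)\,g_f(\ell_f\zeta)\,a_f . \tag{B.4}
$$

For each $t$, the convergence holds locally uniformly in $\zeta$ with all derivatives. The bounds are uniform in $t$ and $\eta$. Dominated convergence and Grönwall's inequality give $\zeta_\eta\to\zeta$ in $C^k(B)$, uniformly on $[0,T]$.

By (G1), $[0,1]\subset J_f$ for every $f\in\mathcal D$. On this interval $\pi\zeta$ solves (B.1). Thus $\zeta(1)=\Psi(y)+sv$ for some $s=s(y)$. We claim that, for $1\le t\le T$,

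$$
\zeta(t)=\Xi(t)\Psi(y)+s\dot\gamma(t)+\theta(t)\sigma,\qquad
\theta(t)=\int_1^t\omega(\ell_{12}\gamma). \tag{B.5}
$$

Since $\int\omega=0$, the function $\theta$ vanishes off the lower arc. On that arc $DX_0=0$. So (B.5) solves (B.4) without its last sum. It remains to check that this sum vanishes along (B.5).

For almost every $t\in J_f$, we have $\ell_f(\dot\gamma(t))=0$. We also have $\theta(t)\ell_f(\sigma)=0$ for almost every $t\in J_f\cap[1,T]$:

- if $f\in\mathcal D_2$, then $\ell_f(\sigma)=0$;
- if $f=13$, then $J_f$ misses the lower arc;
- for the other $f\in\mathcal D_1$, the function $\ell_f\circ\gamma$ is strictly monotone on the lower arc, by (G2).

By (B.3), therefore, $|\ell_f\zeta|<\Lambda$ almost everywhere on $J_f\cap[1,T]$. Hence $g_f(\ell_f\zeta)=0$ there. Uniqueness proves (B.5), and it follows that $\pi\zeta(T)=A\Psi(y)$.

The orbit of $h(y)$ stays within $O(\eta)$ of $\gamma(t)$, and $\gamma$ is a simple closed curve. So it can meet the section only at times near $0$ and $T$. Near $\gamma(0)$, rescale both space and time by $\eta$. The field then converges to the constant $v$ in $C^k$ on compact sets. There is consequently exactly one crossing near each of these two times, and projection along the flow converges to $\pi$. The first return map converges in $C^k$ to $A\Psi$, which is as close to $G$ as desired. ∎

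### B.5 Proof of Theorem 4.3

Choose a chart $\chi:(S,0)\to(\mathcal S,P)$ with $D\chi(0)=\mathrm{Id}$, and put $\chi_\lambda(u)=\lambda\chi(u/\lambda)$. In this chart,

$$
r_f=\lambda\bar r_f+\ell_f(u)+O(1/\lambda),
$$

and the field that moves agent $i$ toward agent $j$ at unit speed is $m_{ij}+O(1/\lambda)$. Both errors hold in $C^k$ on compact sets.

Fix a target $G$ and an accuracy. By Proposition B.3, choose an admissible field with profiles $g_{ij}$ that realizes $G$ to better than this accuracy. There are then $\delta,A_0,\lambda_0>0$ with the following property. If $\lambda\ge\lambda_0$ and

$$
\big\|\phi^{p_ip_j}(\lambda\bar r_{ij}+\cdot)-Ng_{ij}/\bar r_{ij}\big\|_{C^k[-A_0,A_0]}<\delta
\quad\text{for all }i\ne j, \tag{B.6}
$$

then the law realizes $G$ to the prescribed accuracy. Indeed, its shape field divided by $\lambda$ is $C^k$-close to the admissible field on the relevant compact set. For a same-species pair, the conditions for $(i,j)$ and $(j,i)$ coincide.

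**Part (a).** For large $\lambda$, the windows in (B.6) are disjoint for distinct unordered pairs. So (B.6) can be met by a smooth law supported in a compact interval of $(0,\infty)$ that contains all the windows.

There are countably many tasks: choose $d,N_1,N_2,k$, a target from a countable dense set, and a rational accuracy. Dilate the corresponding laws so that their intervals are disjoint, lie in $(0,R)$, and accumulate only at $0$. Multiply them by positive constants so small that their sum converges in $C^\infty$. These operations preserve the realized maps, and the sum solves every task.

**Part (b).** The restriction of each process to a window has full support in $C^k[-A_0,A_0]$. Otherwise, some nonzero continuous linear functional would have variance zero. Its Fourier transform is entire and would vanish on a set of positive measure, hence identically. The functional would then annihilate all polynomials, a contradiction.

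The covariances tend to zero at infinity by the Riemann–Lebesgue lemma. As the separations between finitely many windows tend to infinity, their joint distribution therefore converges weakly to the product distribution. Tightness holds because the marginals are fixed.

Under the product distribution, the open condition (B.6) has some probability $p_0>0$. Test it at $\lambda=n,n^2,\dots,n^J$ and let the integer $n$ tend to infinity. The windows belonging to any one process become mutually distant. By the portmanteau theorem, (B.6) holds for some integer $\lambda\ge\lambda_0$ with probability at least $1-(1-p_0)^J$. Since $J$ is arbitrary, this probability is one. Intersecting over the countably many tasks proves (b). ∎

**Remark B.4.** In the chart $\chi_\lambda$, the generator of dilations divided by $\lambda$ converges to the vector $E\in S$ with $\ell_f(E)=\bar r_f$. On the section, the normalized shape field can be taken arbitrarily close to $v$. The projection of the dilation field onto the section along the flow therefore has direction arbitrarily close to $\pi E$. This vector is nonzero, since $\ell_{13}(\pi E)=\bar r_{13}$, and it does not depend on $G$.

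## C Analysis of the forecast horizon

*Proof of Theorem 5.2.* Since $D-1\ge2$, Lemma D.4 provides $G\in\mathrm{Emb}(B^{D-1})$ with a hyperbolic attractor of unstable dimension one.

Take a trapping neighborhood $V$, with $G(\overline V)\subset V$ and $\overline V$ in the interior of the ball. For an adapted metric, $\overline V$ carries a strictly invariant field of narrow cones whose vectors are expanded by a factor greater than some $\varrho>1$. There is $\delta_0>0$ such that a regular curve of length $\delta_0$ tangent to the cones has endpoints at least $\delta_0/2$ apart. These properties persist under $C^1$ perturbations.

After conjugating $G$ by a rotation, we may assume that $\pi E$ lies in the interior of the cone at some point $y_0\in V$. Realize $G$ closely by Appendix B, and dilate the law into $\mathcal K$.

Let $O$ be a small open set of configurations whose shapes lie just before the section near $h(y_0)$. Let $\mathcal U$ be a small neighborhood of the law. For $\phi\in\mathcal U$ and $X_*\in O$, let $y(\theta)$ be the first crossing of the section by the $\phi$-orbit of $e^\theta X_*$. By Remark B.4, for small $\theta$ this is a regular $C^1$ curve tangent to the cones.

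**Separation.** Put $\theta_0=c_0/\sqrt M$. After $j$ returns, the image of $y([0,\theta_0])$ has length at least $c_1\varrho^j\theta_0$. So there are $j=O(\log M)$ and $\theta\in(0,\theta_0]$ for which the image of $y([0,\theta])$ has length exactly $\delta_0$. Its endpoints are at least $\delta_0/2$ apart.

It follows that the shapes of $\Phi_t(X_*)$ and $\Phi_t(e^\theta X_*)$ differ by a fixed positive amount at some time $t=O(\log M)$. Indeed, all crossings lie in the compact set $h(\overline V)$, and return times are bounded above and below. If the two shape trajectories stayed sufficiently close, transversality would match their successive crossings and keep these less than $\delta_0/2$ apart.

The scaling of (2.1) gives

$$
X^\theta(t)=e^{-\theta}\Phi_t(e^\theta X_*). \tag{C.1}
$$

The shapes remain bounded, so the factor $e^{-\theta}$ changes them by $O(\theta)$. Distances are Lipschitz functions of the configuration. Hence, for large $M$,

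$$
\sup_{t\le C\log M}\|X^\theta(t)-X^0(t)\|\ge2c_2, \tag{C.2}
$$

where $c_2>0$ does not depend on $M$ or $c_0$.

**Testing.** Formula (C.1) also holds for the training initial conditions. On their compact support, the means of all observations under $\phi$ and $\phi_\theta$ differ by $O(\theta)$. The Kullback–Leibler divergence between $\mathbb P_0$ and $\mathbb P_\theta$ is thus at most $C_1M\theta^2\le C_1c_0^2$.

Choose $c_0\le c_2$ so small that this is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. By (C.2), no forecast has error less than $c_2$ for both trajectories. One of the two failure probabilities is therefore at least $1/4$. Take $c=c_0$. ∎

## D Auxiliary lemmas and theorems

**Lemma D.1 (Isotopy; [14, Chapter 8]).** *Every element of $\mathrm{Emb}(B^m)$ is the restriction of the time-one map of a smooth, compactly supported, time-dependent vector field. Any two smooth embeddings of a closed $n$-manifold in $\mathbb R^{2n+2}$ are related by such a time-one map.*

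**Lemma D.2 (Product formulas; [1, §2.1], applied to the prolongations to jets).** *Let $V,V'$ be smooth vector fields. The flows of $V+V'$ and $[V,V']$ are limits of finite compositions of flows of $V$ and $V'$. The convergence holds in every $C^k$, on compact sets where the limiting flow exists.*

**Lemma D.3 (Moore [17]; Cardona, Miranda, Peralta-Salas and Presas [8]).** *There is an orientation-preserving smooth diffeomorphism $G$ of $B^2$ that acts on an invariant square Cantor set as the generalized shift of a reversible universal Turing machine. In this encoding, there are a computable sequence of rational points $y_k$ of the Cantor set and a finite union $U$ of open rational rectangles such that the forward orbit of $y_k$ meets $U$ exactly when the $k$th Turing machine halts on empty input.*

**Lemma D.4 (Plykin [18]).** *There is an element of $\mathrm{Emb}(B^2)$ with a nontrivial hyperbolic attractor of unstable dimension one in the interior of $B^2$. Its product with a linear contraction gives such an element of $\mathrm{Emb}(B^n)$ for every $n>2$.*
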